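\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lq}{L^{\mathrm{quad}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_\eta}

\title{Beyond the Quadratic Model, the Expected Loss of Langevin Dynamics\\
Reveals the Hessian Rank on a Sharp Time Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned Langevin dynamics (LD) can be used to probe a loss near a
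minimum. For a quadratic loss, Bar, Mulayoff, Michaeli and Talmon computed the
expected loss of LD and showed that, with a matched preconditioner, its limit
is proportional to the Hessian rank. In this work, we remove the quadratic
approximation. At any local minimum of a smooth loss, and for any positive
definite preconditioner and noise covariance, the expected loss at small noise
level $\sigma$ equals their expression plus one explicit term, up to an error
with a polynomial rate. As a result, the quadratic prediction holds precisely
for times $o(\sigma^{-2+4/m})$, where $m$ is the order of degeneracy of the
minimum. For convex analytic losses, we go on to identify every later plateau
of the expected loss, up to infinite time. Finally, we show that a modified
estimator recovers the exact rank from one trajectory at any stable stepsize.
\end{abstract}

\section*{Introduction}
Langevin dynamics (LD) is a standard sampling method and a common model of
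noisy training. It can also serve as a measuring device: when LD is started at
a minimum, the rise in the loss reflects the geometry around that minimum.
\citet{bar} made this precise under a quadratic approximation of the loss. They
obtained the expected loss at all times and showed that, if the preconditioner
is matched to the noise, it tends to $\sigma^2/4$ times the Hessian rank. From
this they derived a rank estimator for neural networks (NNs).

The rank is of interest when the Hessian is singular, and this is where the
quadratic approximation is in doubt. Along the kernel the process spreads
freely until it meets the higher-order terms of the loss. Indeed, at
equilibrium the expected loss is known to measure a different invariant, the
learning coefficient \citep{watanabe,lau}. This leaves open at which times the
true dynamics reveals the rank, and what it measures afterwards.

In this paper, we give a formula for the expected loss at an arbitrary local
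minimum of a smooth function (Theorem~\ref{thm:main}). The loss need not be
convex, the minimum need not be isolated, the minimizers need not form a
manifold, and the process need not be reversible. The formula holds both for
the diffusion and for its discretization at a fixed stepsize. It identifies the
time scale at which the quadratic prediction fails, and it remains valid for a
polynomial factor beyond that scale.

Additionally, for convex analytic losses we show that the expected loss climbs
a finite staircase, and we compute the height and time scale of every step
(Theorem~\ref{thm:convex}). The Hessian rank is the first step. We then prove
exact rank recovery for a variant of the estimator of \citet{bar}
(Theorem~\ref{thm:alg}), and compute the time window for deep linear networks.

\section*{Preconditioned Langevin Dynamics at a Degenerate Minimum}
Let $f$ be $C^\infty$ on a neighborhood of a closed ball $U\subset\R^n$
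centered at $0$, with a local minimum $f(0)=0$. Write $H=\nabla^2f(0)$ and
$r=\mathrm{rank}(H)$. For positive definite $G$ and $\Sigma$, we consider
\begin{equation}\label{eq:sde}
 d\theta_t=-G\nabla f(\theta_t)\,dt+\sigma G\Sigma^{1/2}d\vn_t,\qquad\theta_0=0,
\end{equation}
where $\vn$ is a standard Brownian motion. The noise covariance is
$\sigma^2\Sigma$, so the matching condition of \citet{bar} reads $\Sigma G=I$.
We also consider the Euler--Maruyama scheme
\begin{equation}\label{eq:euler}
 \theta_{t+\eta}=\theta_t-\eta G\nabla f(\theta_t)
 +\sigma G\Sigma^{1/2}(\vn_{t+\eta}-\vn_t),\qquad t=0,\eta,2\eta,\dots,
\end{equation}
with a fixed stepsize satisfying $\eta\lambda_{\max}(GH)<2$. The value $\eta=0$
stands for \eqref{eq:sde}. For $\eta>0$, the times in our statements are
multiples of $\eta$. The constants $c,K,\sigma_0>0$ may depend on
$f,U,G,\Sigma,\eta$, but not on $\sigma$ or $t$.

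As nothing is assumed about $f$ far from $0$, we define the normalized expected
loss by
\[
 L_\sigma(t)=\sigma^{-2}\,\E\big[f(\theta_t);\ \theta\text{ has not left $U$ by time }t\big].
\]
Its counterpart in the quadratic model is\footnote{The case $\eta=0$ is
Theorem~1 of \citet{bar}, where $\Sigma G$ appears in place of $G\Sigma$. The
order is immaterial when the two matrices commute. We derive the general form
in the appendix.}
\begin{equation}\label{eq:quad}
 \Lq(t)=\begin{cases}
 \frac14\Tr\big(G\Sigma(I-e^{-2GHt})\big),&\eta=0,\\[3pt]
 \frac14\Tr\big(G\Sigma(I-\frac\eta2GH)^{-1}(I-(I-\eta GH)^{2t/\eta})\big),&\eta>0.
 \end{cases}
\end{equation}

It is convenient to absorb the preconditioner. Put $\theta=G^{1/2}Ox$ and
$F(x)=f(\theta)$, with $O$ orthogonal and chosen so that
$\nabla^2F(0)=\diag(A,0)$ for a positive diagonal $r\times r$ matrix $A$. Then
\eqref{eq:sde} becomes
\begin{equation}\label{eq:x}
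 dx_t=-\nabla F(x_t)\,dt+\sigma B\,d\vn_t,\qquad B=O^\top G^{1/2}\Sigma^{1/2}.
\end{equation}
Let $C=BB^\top$, so that $\Sigma G=I$ is equivalent to $C=I$. We write
$x=(u,y)\in\R^r\times\R^{n-r}$ and split the rows of $B$ accordingly into $B_1$
and $B_2$. If $r=0$ or $r=n$, one block is absent.

By the implicit function theorem, $\nabla_uF(u,y)=0$ has a unique smooth
solution $u=h(y)$ near $0$, with $h(0)=0$ and $Dh(0)=0$. The reduced loss
\[
 g(y)=F(h(y),y)=\min_{u\text{ near }0}F(u,y)
\]
is the classical Lyapunov--Schmidt reduction. It is nonnegative near $0$, and
$\nabla^2g(0)=0$.

\begin{definition}[\textbf{Order of a minimum}]
The order $m$ is the degree of the first nonzero homogeneous term $Q$ in the
Taylor series of $g$ at $0$. Thus $m\ge4$ is even and $Q\ge0$. If there is no
such term, the minimum has infinite order. In that case we set $Q=0$ and let
$m$ be any fixed even integer $\ge4$, on which the constants may depend.
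\end{definition}

The order is also the supremum of the $k$ for which $f=O(|\theta|^k)$ on some
smooth submanifold whose tangent space at $0$ is $\ker H$. Indeed, such a
submanifold is a graph over $y$, on which $F\ge g$, with equality on the graph
of $h$. In particular, the order does not depend on $G$. Note that $Q$ is
allowed to vanish away from the origin.

\section*{Analyzing the Expected Loss}
In this section we state the main results. All proofs are in the appendix. The
effect of the kernel is described by the time scale and the function
\begin{equation}\label{eq:Y}
 \tau=\sigma^{-2+4/m},\qquad \Psi(s)=\E\,Q(Y_s),\qquad\text{where}\quad
 dY_s=-\nabla Q(Y_s)\,ds+B_2\,d\vn_s,\quad Y_0=0.
\end{equation}
The function $\Psi$ depends on neither $\sigma$ nor $\eta$.

\begin{theorem}[\textbf{Expected loss at any smooth minimum}]\label{thm:main}
There are $c,K,\sigma_0>0$ such that for all $\sigma\le\sigma_0$ and
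$0\le t\le\sigma^{-c}\tau$,
\begin{equation}\label{eq:main}
 \big|L_\sigma(t)-\Lq(t)-\Psi(t/\tau)\big|
 \le\sigma^{2/m}\big((1+t/\tau)\log(1/\sigma)\big)^K .
\end{equation}
The right-hand side tends to $0$ uniformly on this range. The probability of
leaving $U$ within this range is $O(\sigma^p)$ for every $p$.
\end{theorem}

By the last assertion and the Cauchy--Schwarz inequality, the restriction to
$U$ can be dropped whenever $\E f(\theta_t)^2$ is bounded by a power of
$1/\sigma$. The new term behaves as follows.

\begin{proposition}[\textbf{The contribution of the kernel}]\label{prop:psi}
The function $\Psi$ is continuous and $0\le\Psi(s)\le Ks^{m/2}$. If the order
is finite, then $\Psi(s)>0$ for all $s>0$. If moreover $Q(y)>0$ for all
$y\ne0$, then $\Psi(s)\to\Tr(B_2B_2^\top)/(2m)$ as $s\to\infty$.
\end{proposition}

\subsection*{The Time Window Revealing Hessian Rank}
Combining the two statements gives the exact range of validity of the quadratic
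model.

\begin{corollary}[\textbf{Sharp window}]\label{cor:window}
Suppose the order is finite, and let $\sigma\to0$.
\begin{enumerate}
\item[(a)] $\sup_{t\le t_\sigma}|L_\sigma(t)-\Lq(t)|\to0$ if and only if
$t_\sigma=o(\sigma^{-2+4/m})$.
\item[(b)] Let $\eta=0$ and $\Sigma G=I$. If $t_\sigma\to\infty$ and
$t_\sigma/\tau\to s\in[0,\infty)$, then
\[
 4L_\sigma(t_\sigma)\longrightarrow\mathrm{rank}(H)+4\Psi(s),
\]
and this limit equals the rank if and only if $s=0$.
\end{enumerate}
\end{corollary}

For the ``only if'' part of (a), note that if $t_\sigma\ge s\tau$ along a
subsequence, with $s>0$, then the discrepancy at the last admissible time
$t\le s\tau$ tends to $\Psi(s)>0$. If the order is infinite, we may take $m$ as
large as we like, so the quadratic prediction holds up to time
$\sigma^{-2+\delta}$ for every $\delta>0$. Since always $m\ge4$, the window
$1\ll t\ll1/\sigma$ is valid at every smooth minimum, and its upper end cannot
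be improved in general.

Theorem~\ref{thm:main} also reaches past the window. In the setting of (b), if
$Q$ is positive off the origin, then $4L_\sigma(t)$ has a second plateau of
height $r+2(n-r)/m$ on $\tau\ll t\le\sigma^{-c}\tau$.

\subsection*{Convex Losses and the Later Plateaus}
For convex losses we can follow the diffusion to infinite time. We assume the
following.
\begin{enumerate}
\item[(C)] $f$ is convex and $C^\infty$ on $\R^n$, its gradient grows at most
polynomially, and $f$ vanishes identically on every line through $0$ along
which it vanishes to infinite order at $0$.
\end{enumerate}
The last requirement is automatic for analytic $f$. By convexity, the sets
\[
 \mathcal S_k=\{v:F(av)=O(|a|^k)\text{ as }a\to0\}
\]
form a decreasing chain of subspaces, with $\mathcal S_2=\R^n$. Let
$m_1<\dots<m_\nu$ be the indices at which $\mathcal S_k\neq\mathcal S_{k+1}$.
They are even because $F\ge0$. Let $\Pi_j$ be the orthogonal projection onto
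$E_j=\mathcal S_{m_j}\cap\mathcal S_{m_j+1}^\perp$, and put
$\tau_j=\sigma^{-2+4/m_j}$ and $\tau_{\nu+1}=\infty$. If $H\ne0$, then $m_1=2$,
$\tau_1=1$ and $\dim E_1=r$.

\begin{theorem}[\textbf{The staircase of the expected loss}]\label{thm:convex}
Assume (C) and let $\theta_t$ solve \eqref{eq:sde}. There are $c,K,\sigma_0>0$
such that for all $\sigma\le\sigma_0$, $1\le k\le\nu$ and $t\ge\tau_k$,
\[
 \bigg|\frac{\E f(\theta_t)}{\sigma^2}-\sum_{j\le k}\frac{\Tr(C\Pi_j)}{2m_j}\bigg|
 \le K\bigg(\Big(\frac{\tau_k}{t}\Big)^{1/3}
 +\Big(\frac{t}{\tau_{k+1}}\Big)^{1/2}+\sigma^c\bigg).
\]
\end{theorem}

When $\Sigma G=I$, the quantity $4\E f(\theta_t)/\sigma^2$ therefore rises by
$2\dim(E_j)/m_j$ around time $\tau_j$. The loss curve thus reveals all the
exponents $m_j$ and their multiplicities. For example, take the convex,
non-separable loss $\theta_1^2+\theta_2^4+\theta_2^2\theta_3^4+\theta_3^8$,
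whose Hessian has rank one. Its plateaus are $1$, $3/2$ and $7/4$, and the
transitions occur at times of order $\sigma^{-1}$ and $\sigma^{-3/2}$. The
heights are explicit also when $C$ is not scalar, although the invariant law
then has no closed form in general.

\section*{Application to Hessian Rank Estimation}
The estimator of \citet{bar} averages $4f(\theta_t)/\sigma^2$ along
\eqref{eq:euler} with $\Sigma G=I$. Theorem~\ref{thm:main} exposes two biases.
The first is $4\Psi(t/\tau)$, which is avoided by stopping early. The second is
due to the stepsize. If $a_1,\dots,a_r$ are the nonzero eigenvalues of $GH$,
then $4\Lq(t)$ tends to $\sum_i(1-\eta a_i/2)^{-1}$ rather than to $r$.

\subsection*{Algorithm}
We remove the second bias by evaluating the loss at midpoints. For a quadratic
loss the midpoints follow the scheme of \citet{lm}, which has no stationary
bias for Gaussian targets. The algorithm is:
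\begin{enumerate}
\item Choose $G$, set $\Sigma=G^{-1}$, and choose $0<\eta<2/\lambda_{\max}(GH)$.
\item Run $N$ steps of \eqref{eq:euler} from the minimum.
\item Return the integer nearest to
$\displaystyle\hat r=\frac4{\sigma^2N}\sum_{k=0}^{N-1}
f\Big(\frac{\theta_{k\eta}+\theta_{(k+1)\eta}}2\Big)$.
\end{enumerate}

\begin{theorem}[\textbf{Exact recovery from one trajectory}]\label{thm:alg}
Let $S=\sum_{i\le r}1/a_i$. There is $c>0$ such that for every $p$, uniformly
in $t=N\eta\le c\tau$, the algorithm returns $\mathrm{rank}(H)$ with
probability at least
\[
 1-2e^{-t/(200S)}-e^{-c\tau/t}-O(\sigma^p).
\]
The term containing $S$ is omitted if $r=0$.
\end{theorem}

For $\eta=1/\max_ia_i$ and small enough $\sigma$, a failure probability
$\delta$ is thus achieved with $O(r\kappa\log(2/\delta))$ evaluations of $f$
and $\nabla f$, where $\kappa=\max_ia_i/\min_ia_i$.

\subsection*{Linear Networks}
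With whitened inputs, the squared loss of a linear NN with $M\ge2$ layers of
size $d\times d$ is $\|W_M\cdots W_1-T\|_F^2$, up to an additive constant.

\begin{proposition}[\textbf{The window for linear networks}]\label{prop:linear}
Let $D_1,\dots,D_M$ be invertible $k\times k$ matrices and let
$T=\diag(D_M\cdots D_1,0)$. At the minimum $W_i=\diag(D_i,0)$, the Hessian has
rank $k(2d-k)$. The order is infinite if $k=d$, and equals $2M$ if $k<d$.
\end{proposition}

For a target of full rank, the quadratic prediction therefore holds almost up
to time $\sigma^{-2}$. This is consistent with the accurate estimates that
\citet{bar} report for random targets. For a rank-deficient target it fails at
time $\sigma^{-2+2/M}$, which is set by the depth.

\section*{Related Work}
The expected loss in the quadratic model was computed by \citet{zhu} and
\citet{chen} without preconditioning, and by \citet{bar} with it. Classical
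small-noise expansions \citep{fw} justify this model on bounded time intervals.
Corollary~\ref{cor:window} gives the exact range on which it is justified at a
minimum.

For analytic losses and $\Sigma G=I$, singular learning theory shows that the
equilibrium value of $4\E f/\sigma^2$ tends to twice the learning coefficient
\citep{watanabe}. This underlies the estimator of \citet{lau}, and it gives the
height of the last plateau in Theorem~\ref{thm:convex} in that case.
\citet{wz} obtain the mean loss in terms of learning coefficients under
logarithmic cooling. \citet{larsson} derives a candidate limit for the motion
along a singular zero set on the time scale $\sigma^{-2}$. These works rely on
the Gibbs structure. In contrast, we allow non-reversible dynamics and resolve
the earlier time scales, on which the rank is visible.

The rescaling behind \eqref{eq:Y} is known. \citet{bcj} use it for a degenerate
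well in one dimension. \citet{zmm} prove a scaling limit, without a rate, for
the invariant law of SGD on convex objectives that have a single flatness
exponent or are coordinate-separable. They allow Markovian noise, which we do
not. For Gaussian noise, Theorem~\ref{thm:main} needs no convexity,
Theorem~\ref{thm:convex} allows coupled directions with different exponents,
and both give finite-time error bounds.

The splitting into a fast Gaussian part and a slow diffusion on the kernel
comes from the theory of amplitude equations \citep{bh,bhp}, whose cubic drift
corresponds to $m=4$. For larger $m$ the time scale is longer, and the coupling
of the two parts has to be cancelled to all orders in $y$. We do so with a
corrected slow coordinate. It is a first-order analogue of the projection used
by \citet{katz} and \citet{lwa} for a manifold of minimizers with nondegenerate
normal Hessian.

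The proof of Theorem~\ref{thm:convex} combines three known tools: the normal
form of \citet{schulz} for convex functions of finite type, the coupling by
change of measure of \citet{atw}, and the virial identity behind the
equipartition theorem.

\section*{Conclusions}
We have shown that the rank formula of \citet{bar} holds at every smooth
minimum on a window of times whose upper end we determined exactly. We
identified the term that ends the window and, for convex analytic losses, all
subsequent plateaus. Our constants depend on the loss and are not explicit in
the dimension, and losses that are not smooth at the minimum are not covered.
For nonconvex losses, the behavior between time $\sigma^{-c}\tau$ and
equilibrium remains open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix a time $t_*\le\sigma^{-c}\tau$ and put
\[
 s_*=t_*/\tau,\qquad \ell=(1+s_*)\log(1/\sigma),\qquad \eps=\sigma^{2/m}.
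\]
Then $\eps^m=\sigma^2$, $\tau=\eps^2/\sigma^2$ and $\sigma\le\eps^2$. We write
$\Ot(a)$ for a quantity bounded by $\ell^Ka$, with a deterministic $K$ that
does not depend on $c$. Only finitely many such bounds occur, so for small $c$
every $\Ot(\eps)$ below tends to $0$ uniformly in $t_*$. We call a quantity
\emph{negligible} if it is $O(\sigma^p)$ for every $p$, uniformly in $t_*$.

Let $\fl t$ be the largest multiple of $\eta$ not exceeding $t$, with $\fl t=t$
if $\eta=0$. Both dynamics are described by the It\^o process
\[
 dx_t=-\nabla F(x_{\fl t})\,dt+\sigma B\,d\vn_t,\qquad x_0=0 .
\]
Let $(z_t,w_t)=\Phi(x_t)$ be the coordinates of Lemma~\ref{lem:chart}. Let
$\rho$ be the smaller of $t_*$ and the first time $t$ at which
\begin{equation}\label{eq:stop}
 |z_t|=\sigma\ell,\quad\text{or}\quad|w_t|=\eps\ell,\quad\text{or}\quad
 |\vn_t-\vn_{t'}|=\ell\ \text{ for some }t'\in[(t-\eta)_+,t].
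\end{equation}

\paragraph{Step 1: the equations up to time $\rho$.}
For $t\le\rho$ we have $x_t=\Ot(\eps)$, so the process stays in the domain of
$\Phi$ and $\theta_t$ stays in $U$. By Lemma~\ref{lem:chart},
$\nabla F(x_t)=\Ot(\sigma+\eps^{m-1})=\Ot(\sigma)$. Hence
\begin{equation}\label{eq:incr}
 x_t-x_{t'}=\Ot(\sigma)\qquad\text{for }t,t'\le\rho\text{ with }|t-t'|\le\eta .
\end{equation}
It follows that $D\Phi(x_t)=D\Phi(x_{\fl t})+\Ot(\sigma)$. Also
$D\Phi(x_t)=I+\Ot(\eps)$. It\^o's formula gives
\[
 d\Phi(x_t)=\big[-(D\Phi\,\nabla F)(x_{\fl t})+\Ot(\sigma^2)\big]dt
 +\sigma\big(B+\Ot(\eps)\big)d\vn_t .
\]
We now insert \eqref{eq:dz} and \eqref{eq:dw}, whose error terms are
$\Ot(\sigma\eps)$ and $\Ot(\sigma^2)$ respectively. By \eqref{eq:incr},
\[
 \nabla Q(w_{\fl t})-\nabla Q(w_t)=\Ot(\eps^{m-2}\sigma)
 =\Ot(\sigma^3/\eps^2)=\Ot(\sigma^2).
\]
Put $\hat w_s=w_{\tau s}/\eps$ and $\hat\vn_s=\vn_{\tau s}/\sqrt\tau$. Using
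$\tau\eps^{m-2}=1$ and $\tau\sigma^2=\eps^2$, we obtain for $t\le\rho$ and
$s\le\rho/\tau$
\begin{align}
 d(z_t/\sigma)&=\big[-Az_{\fl t}/\sigma+\Ot(\eps)\big]dt
   +\big(B_1+\Ot(\eps)\big)d\vn_t,\label{eq:fast}\\
 d\hat w_s&=\big[-\nabla Q(\hat w_s)+\Ot(\eps)\big]ds
   +\big(B_2+\Ot(\eps)\big)d\hat\vn_s.\label{eq:slow}
\end{align}

\paragraph{Step 2: the process is not stopped early.}
Let $dZ_t=-AZ_{\fl t}\,dt+B_1d\vn_t$ with $Z_0=0$. Apply Lemma~\ref{lem:fast}
to $Z$ and to $z/\sigma-Z$, each divided by the bound on its forcing terms. The
latter process is continued after $\rho$ with the error terms in
\eqref{eq:fast} set to zero. Since $(1+t_*)e^{-\ell^2/K}$ is negligible, we
have, outside an event of negligible probability,
\begin{equation}\label{eq:Zclose}
 \sup_{t\le t_*}|Z_t|\le\ell/4,\qquad\sup_{t\le\rho}|z_t/\sigma-Z_t|=\Ot(\eps).
\end{equation}
For small $\sigma$, Lemma~\ref{lem:slow} with $a=\ell/4$ gives
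$\sup_{s\le\rho/\tau}|\hat w_s|\le\ell/2$, except with probability at most
$e^{-\log^2(1/\sigma)/(16K)}$. By a union bound over intervals of length
$\eta$, the third event in \eqref{eq:stop} occurs by time $t_*$ with negligible
probability. Let $\mathcal G$ be the event that none of these exceptions
occurs. On $\mathcal G$ no condition in \eqref{eq:stop} holds at time $\rho$,
so $\rho=t_*$. This proves the assertion about leaving $U$.

On $\mathcal G$, equations \eqref{eq:F} and \eqref{eq:Zclose} yield
\begin{equation}\label{eq:split}
 F(x_{t_*})/\sigma^2=\tfrac12Z_{t_*}^\top AZ_{t_*}+Q(\hat w_{s_*})+\Ot(\eps).
\end{equation}
The contribution of $\mathcal G^c$ to $L_\sigma(t_*)$ is negligible, because
$f$ is bounded on $U$. It remains to compute the expectations on $\mathcal G$
of the first two terms on the right.

\paragraph{Step 3: the fast term.}
The vector $Z_t$ is Gaussian with bounded covariance, so restricting to
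$\mathcal G$ has a negligible effect. With $A=\diag(a_i)$, the $i$th coordinate
is a scalar Ornstein--Uhlenbeck or autoregressive process, and
$\frac12a_i\E Z_{t,i}^2=C_{ii}\phi_t(a_i)$, where
\[
 \phi_t(a)=\frac{1-e^{-2at}}4\quad(\eta=0),\qquad
 \phi_t(a)=\frac{1-(1-\eta a)^{2t/\eta}}{4(1-\eta a/2)}\quad(\eta>0).
\]
Since $\phi_t(0)=0$ and $G^{1/2}HG^{1/2}=G^{-1/2}(GH)G^{1/2}$,
\[
 \E\,\tfrac12Z_t^\top AZ_t=\Tr\big(G^{1/2}\Sigma G^{1/2}\phi_t(G^{1/2}HG^{1/2})\big)
 =\Tr\big(G\Sigma\,\phi_t(GH)\big)=\Lq(t).
\]

\paragraph{Step 4: the slow term.}
Fix a smooth compactly supported $\chi$ equal to $1$ on the unit ball. Let
$\psi$ be the function of Lemma~\ref{lem:pde} for $b=-\chi(\cdot/\ell)\nabla Q$
and $\varphi=\chi(\cdot/\ell)Q$. Then $\psi$, $\nabla\psi$ and $\nabla^2\psi$
are $\Ot(1)$. Apply It\^o's formula to $\psi(s_*-s,\hat w_s)$ for
$s\le\rho/\tau$. There $|\hat w_s|\le\ell$, so the cutoff is inactive. By
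\eqref{eq:slow} and the equation for $\psi$, the drift is $\Ot(\eps)$. Since
$s_*\le\ell$,
\[
 \E\,\psi(s_*-\rho/\tau,\hat w_{\rho/\tau})=\psi(s_*,0)+\Ot(\eps).
\]
The left-hand side differs negligibly from $\E[Q(\hat w_{s_*});\mathcal G]$.
The diffusion defining $\psi(s_*,0)$ agrees with $Y$ until $|Y|$ reaches
$\ell$. By Lemma~\ref{lem:slow}, this happens by time $s_*$ with negligible
probability. Also $\E Q(Y_{s_*})^2\le Ks_*^m$ by \eqref{eq:Ymom} below. The
Cauchy--Schwarz inequality shows that $\psi(s_*,0)-\Psi(s_*)$ is negligible.
Taking expectations in \eqref{eq:split} now gives
$L_\sigma(t_*)=\Lq(t_*)+\Psi(s_*)+\Ot(\eps)$, which is \eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:psi}}
Let $\mathcal A$ be the generator of $Y$. Euler's identity
$y\cdot\nabla Q=mQ\ge0$ gives, for integers $p\ge1$,
\[
 \mathcal A|y|^{2p}\le|y|^{2p-2}\big(K_p-2pm\,Q(y)\big).
\]
Hence $Y$ does not explode, and by induction on $p$,
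\begin{equation}\label{eq:Ymom}
 \E|Y_s|^{2p}\le K_ps^p .
\end{equation}
This gives the upper bound on $\Psi$, and continuity follows by uniform
integrability. The matrix $B_2B_2^\top$ is positive definite, so Girsanov's
theorem, applied up to exit times from balls, shows that $Y_s$ has a density
for $s>0$. A nonzero polynomial vanishes only on a null set, so $\Psi(s)>0$ if
$Q\ne0$.

If $Q$ is positive off the origin, then
$\mathcal A|y|^{2p}\le K_p-|y|^{2p}$. All moments of $Y_s$ are therefore
bounded in $s$. A nondegenerate diffusion with such a Lyapunov function
converges in law to a unique invariant measure $\pi$
\citep[Chapter~4]{khas}. Thus $\Psi(s)\to\int Q\,d\pi$. Finally,
$0=\int\mathcal A|y|^2d\pi=\Tr(B_2B_2^\top)-2m\int Q\,d\pi$.\qed

\subsection{Proof of Theorem~\ref{thm:convex}}
By (C), $F$ vanishes on $\mathcal S_\infty=\bigcap_k\mathcal S_k$. A finite
convex function that is constant on a line is constant on all parallel lines.
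So the projection of $x_t$ onto $\mathcal S_\infty^\perp$ solves an equation of
the form \eqref{eq:x}, with the compression of $C$ as its covariance, and has
the same loss. We may therefore assume $\mathcal S_\infty=\{0\}$ and use
Lemma~\ref{lem:convex}.

Write $x^j=\Pi_jx$ and $\eps_j=\sigma^{2/m_j}$, so that
$\tau_j=\eps_j^2/\sigma^2$. Let $\mathcal L$ be the generator of \eqref{eq:x}.
Convexity gives $x\cdot\nabla F\ge F\ge0$. Hence there is no explosion, and
\begin{equation}\label{eq:diffusive}
 \E|x_t|^2\le\sigma^2t\,\Tr\,C .
\end{equation}

\paragraph{Step 1: large excursions.}
Let $\langle x\rangle=(\frac14+|x|^2)^{1/2}$ and
$V=e^{\alpha\langle x\rangle/\sigma^2}$ with $\alpha>0$. Then
\[
 \mathcal LV\le\frac{\alpha}{\sigma^2}V
 \Big(-\frac{x\cdot\nabla F}{\langle x\rangle}+K(\alpha+\sigma^2)\Big).
\]
Since $F$ is convex and positive off the origin,
$x\cdot\nabla F\ge c_0\langle x\rangle$ on $|x|\ge\frac12$ for some $c_0>0$.
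Take $\alpha$ and $\sigma_0$ with $K(\alpha+\sigma_0^2)\le c_0/2$. Then
$\mathcal LV\le\frac{\alpha c_0}{2\sigma^2}(2V_*-V)$ everywhere, where
$V_*=e^{\alpha/(\sqrt2\sigma^2)}$ is the maximum of $V$ on $|x|\le\frac12$.
Thus $\E V(x_t)\le2V_*$ for all $t$. On $|x|>1$ we have
$V/V_*\ge e^{\alpha|x|/(4\sigma^2)}$. Therefore
\begin{equation}\label{eq:tail}
 \sup_t\E\big[|x_t|^p;\,|x_t|>1\big]=O(\sigma^{p'})\qquad\text{for all }p,p' .
\end{equation}
As $F$ and $\nabla F$ grow polynomially, \eqref{eq:tail} allows us to use the
bounds of Lemma~\ref{lem:convex} inside expectations. It also shows that the
stochastic integrals below are martingales.

\paragraph{Step 2: moments, uniformly in time.}
We claim that for all $j$ and $p\ge1$,
\begin{equation}\label{eq:moments}
 \sup_t\E|x^j_t|^p\le K_p\eps_j^p .
\end{equation}
We use downward induction. Assume the claim for all $j>k$. Put
$x'=\sum_{j\le k}x^j$, $x''=x-x'$ and $X=x'/\eps_k$. Convexity gives
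$x'\cdot\nabla F(x)\ge F(x)-F(x'')$. Hence, for integers $p\ge1$,
\[
 \tau_k\mathcal L|X|^{2p}\le|X|^{2p-2}
 \Big(K_p+2p\,\frac{F(x'')}{\sigma^2}-2p\,\frac{F(x)}{\sigma^2}\Big).
\]
On $|x|\le1$, Lemma~\ref{lem:convex} gives
$F(x)/\sigma^2\ge c|X|^{m_k}\ge c(|X|^2-1)$ and
$F(x'')\le K\sum_{j>k}|x^j|^{m_j}$. By the induction hypothesis and
\eqref{eq:tail}, each moment of $F(x''_t)/\sigma^2$ is bounded uniformly in $t$
and $\sigma$. Young's inequality and \eqref{eq:tail} now give
\[
 \tau_k\frac d{dt}\E|X_t|^{2p}\le K_p-c\,\E|X_t|^{2p}.
\]
Since $X_0=0$, this proves \eqref{eq:moments} for $j=k$. In particular, with
$\omega$ as in Lemma~\ref{lem:convex}, each moment of $\omega(x_t)/\sigma^2$
and of $F(x_t)/\sigma^2$ is bounded uniformly in $t$ and $\sigma$.

\paragraph{Step 3: the expected loss varies slowly.}
Let $P_t$ be the transition kernel of \eqref{eq:x}. Then
\begin{equation}\label{eq:KL}
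 \mathrm{KL}\big(P_t(x,\cdot)\,\|\,P_t(0,\cdot)\big)
 \le\frac{\|C^{-1}\|\,|x|^2}{2\sigma^2t}.
\end{equation}
We recall the argument of \citet{atw}. Run two copies from $x$ and $0$ with the
same noise. Until they meet, give the second an extra drift of size $|x|/t$
directed at the first. Since $\nabla F$ is monotone, their distance decreases
at rate at least $|x|/t$, so they coincide at time $t$. By Girsanov's theorem,
the relative entropy caused by the extra drift is at most the right-hand side
of \eqref{eq:KL}.

Average \eqref{eq:KL} over the law of $x_s$. Convexity of relative entropy and
\eqref{eq:diffusive} give
$\mathrm{KL}(\mathrm{law}(x_{t+s})\,\|\,\mathrm{law}(x_t))\le Ks/t$. For
probability densities $p_1,p_2$ we have
$\int(\sqrt{p_1}-\sqrt{p_2})^2\le\mathrm{KL}(p_1\|p_2)$, so by the
Cauchy--Schwarz inequality
\[
 \Big|\int\varphi\,(p_1-p_2)\Big|^2
 \le2\,\mathrm{KL}(p_1\|p_2)\int\varphi^2(p_1+p_2).
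\]
Take $\varphi=F/\sigma^2$ and write $e(t)=\E F(x_t)/\sigma^2$. By Step~2,
\begin{equation}\label{eq:slowvar}
 |e(t+s)-e(t)|\le K\sqrt{s/t}\qquad\text{for all }s,t>0 .
\end{equation}

\paragraph{Step 4: equipartition.}
Let $s=t^{1/3}\tau_k^{2/3}\le t$ and
\[
 I_j=\frac1{\sigma^2s}\int_t^{t+s}\E\big[x^j_v\cdot\nabla F(x_v)\big]dv .
\]
The last bound in Lemma~\ref{lem:convex}, together with Step~2 and
\eqref{eq:slowvar}, gives
\begin{equation}\label{eq:virial}
 e(t)=\sum_{j=1}^\nu\frac{I_j}{m_j}+O\big(\sqrt{s/t}+\sigma^{2\gamma}\big).
\end{equation}
For $j\le k$, It\^o's formula for $|x^j|^2$ and \eqref{eq:moments} give
\[
 I_j=\frac{\Tr(C\Pi_j)}2-\frac{\E|x^j_{t+s}|^2-\E|x^j_t|^2}{2\sigma^2s}
 =\frac{\Tr(C\Pi_j)}2+O(\tau_k/s).
\]
For $j>k$, Lemma~\ref{lem:convex} and Step~2 give
$\E|\Pi_j\nabla F(x_v)|^2\le K\sigma^4/\eps_j^2$. By \eqref{eq:diffusive} and
the Cauchy--Schwarz inequality,
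\[
 |I_j|\le K\sigma\sqrt{t}/\eps_j\le K\sqrt{t/\tau_{k+1}} .
\]
Substituting into \eqref{eq:virial} completes the proof, since
$\sqrt{s/t}=\tau_k/s=(\tau_k/t)^{1/3}$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}
We use the proof of Theorem~\ref{thm:main} with $t_*=t\le\tau$, and work on
$\mathcal G$. Let $\bar x_k$ and $\bar Z_k$ be the averages of the values of
$x$ and $Z$ at times $k\eta$ and $(k+1)\eta$. By \eqref{eq:incr},
$\Phi(\bar x_k)$ differs from the average of the two values of $\Phi$ by
$\Ot(\sigma^2)$. With \eqref{eq:Zclose} and $\sigma/\eps\le\eps$, this gives
$z(\bar x_k)/\sigma=\bar Z_k+\Ot(\eps)$ and
$w(\bar x_k)/\eps=\hat w_{k\eta/\tau}+\Ot(\eps)$. By \eqref{eq:F},
\begin{equation}\label{eq:rhat}
 \hat r=\Xi+\frac4N\sum_{k<N}Q(\hat w_{k\eta/\tau})+\Ot(\eps),\qquad
 \Xi=\frac2N\sum_{k<N}\bar Z_k^\top A\bar Z_k .
\end{equation}

Choose $a_0>0$ such that $4Q(y)\le\frac18$ whenever
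$(1+|y|^2)^{1/2}\le1+2a_0$. If $Kt/\tau\le a_0$, Lemma~\ref{lem:slow} shows
that the middle term in \eqref{eq:rhat} lies in $[0,\frac18]$, except with
probability $e^{-a_0^2\tau/(Kt)}$. The last term is smaller than $\frac18$ in
absolute value for small $\sigma$. It remains to prove
\begin{equation}\label{eq:conc}
 \PP\big(|\Xi-r|\ge\tfrac14\big)\le2e^{-v},\qquad v=t/(200S),
\end{equation}
for which we may assume $r\ge1$ and $v\ge\log2$.

Since $C=I$, the coordinates of $Z$ are independent. Consider one of them, with
eigenvalue $a$, and put $q=1-\eta a\in(-1,1)$. It satisfies
$Z_{(k+1)\eta}=qZ_{k\eta}+\sqrt\eta\,\xi_k$ with independent standard normal
$\xi_k$. Therefore
\[
 2a\,\mathrm{Var}(\bar Z_k)
 =2a\Big(\frac{(1+q)^2}4\cdot\frac{\eta(1-q^{2k})}{1-q^2}+\frac\eta4\Big)
 =1-\frac{1+q}2\,q^{2k}.
\]
The subtracted terms sum over $k\ge0$ to $1/(2\eta a)$. Hence
$|\E\Xi-r|\le S/(2t)=1/(400v)<0.01$.

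The sequence $(\bar Z_k)$ is obtained from $(\xi_k)$ by the causal filter
$\sqrt\eta\,(1+\zeta)/(2(1-q\zeta))$. On the unit circle its squared modulus is
increasing in $\mathrm{Re}\,\zeta$, so it is at most its value $1/(\eta a^2)$
at $\zeta=1$. Thus $2a/N$ times the covariance matrix of $(\bar Z_k)_{k<N}$ has
norm at most $2/(ta)$. Its trace is at most $1$. Collecting all coordinates,
$\Xi$ is a sum of independent $\chi_1^2$ variables with weights $\mu_l\ge0$
such that $\|\mu\|_\infty\le2S/t$ and $\|\mu\|_2^2\le2S/t$. For such sums,
\citet[Lemma~1]{lama} prove
\[
 \PP\big(|\Xi-\E\Xi|\ge2\|\mu\|_2\sqrt v+2\|\mu\|_\infty v\big)\le2e^{-v}.
\]
Here the threshold is at most $0.2+0.02$, and \eqref{eq:conc} follows.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}
Let $\theta$ be the displacement from the minimum, and split $P=W_M\cdots W_1$
into blocks of sizes $k$ and $d-k$. At the minimum, the differential
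$dP=\sum_iW_M\cdots dW_i\cdots W_1$ has zero $(2,2)$ block, because $M\ge2$. It
maps onto the other three blocks, as one sees by varying $W_1$ and $W_M$. Since
$H=2\,dP^\top dP$, the rank is $d^2-(d-k)^2$. Moreover, near the minimum the
equations $P_{11}=T_{11}$, $P_{12}=0$, $P_{21}=0$ define a submanifold with
tangent space $\ker H$, on which the loss is $\|P_{22}\|_F^2$. If $k=d$, the
loss vanishes there and the order is infinite.

Let $k<d$. The minors of size $k+1$ of each $W_i$ are $O(|\theta|)$. By the
Cauchy--Binet formula, those of $P$ are $O(|\theta|^M)$. On the submanifold
these minors include the entries of $\det(T_{11})P_{22}$. So the order is at
least $2M$.

Conversely, the direction $dW_i=\diag(0,I)$, $i=1,\dots,M$, lies in $\ker H$.
Every submanifold with tangent space $\ker H$ thus contains a curve
$W_i(a)=\diag(D_i,aI)+O(a^2)$. For small $a>0$, each factor has least singular
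value at least $a/2$. Applying $P-T$ to a unit vector in $\ker T$ shows that
the loss is at least $(a/2)^{2M}$. So the order is at most $2M$.\qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:chart}
Let $J=Dh(y)$, and define $\Phi=(z,w)$ near $0$ by
\[
 z=u-h(y),\qquad w=y+J^\top(I+JJ^\top)^{-1}z .
\]
Then $\Phi(0)=0$, $D\Phi(0)=I$, $\nabla F=O(|z|+|w|^{m-1})$, and
\begin{align}
 F&=\tfrac12z^\top Az+Q(w)+O\big(|x|(|z|^2+|w|^m)\big),\label{eq:F}\\
 Dz\,\nabla F&=Az+O\big(|x||z|+|w|^m\big),\label{eq:dz}\\
 Dw\,\nabla F&=\nabla Q(w)+O\big(|z|^2+|x||w|^{m-1}\big).\label{eq:dw}
\end{align}
\end{lemma}
\begin{proof}
We have $J=O(|y|)$. Hence $D\Phi(0)=I$, $w-y=O(|y||z|)$ and $|w|\asymp|y|$.
Taylor's theorem then gives
\[
 g(y)=Q(w)+O(|x||w|^m),\qquad\nabla g(y)=\nabla Q(w)+O(|x||w|^{m-1}).
\]
Write $F=g(y)+R(z,y)$. By the definition of $h$, both $R(0,y)$ and
$\nabla_zR(0,y)$ vanish for all small $y$, and $\nabla_z^2R(0,0)=A$. Thus
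$R=\frac12z^\top Az+O(|x||z|^2)$, which proves \eqref{eq:F}. For the same
reasons,
\[
 p:=\nabla_zR=Az+O(|x||z|),\qquad q:=\nabla g+\nabla_yR=\nabla g+O(|z|^2).
\]
By the chain rule, $\nabla_uF=p$ and $\nabla_yF=q-J^\top p$. This gives the
bound on $\nabla F$. It also gives $Dz\,\nabla F=(I+JJ^\top)p-Jq$, and hence
\eqref{eq:dz}. Finally, with $\Gamma=J^\top(I+JJ^\top)^{-1}$,
\begin{align*}
 Dw\,\nabla F&=(q-J^\top p)+\Gamma\big((I+JJ^\top)p-Jq\big)+O(|z||\nabla_yF|)\\
 &=q-\Gamma Jq+O\big(|z|(|p|+|q|)\big).
\end{align*}
The terms $J^\top p$ have cancelled exactly, and \eqref{eq:dw} follows.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $dX_t=(-AX_{\fl t}+b_t)\,dt+\beta_t\,d\vn_t$ and $X_0=0$, where $b$ and
$\beta$ are progressively measurable and bounded by $1$ in norm. Then for all
$t,v>0$,
\[
 \PP\Big(\sup_{t'\le t}|X_{t'}|\ge v\Big)\le K(1+t)e^{-v^2/K}.
\]
\end{lemma}
\begin{proof}
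Let $\delta=\eta$ if $\eta>0$, and $\delta=1$ otherwise. Put
$R_t=\int_0^t(b\,dt'+\beta\,d\vn)$, and let $\Omega$ be the largest oscillation
of $R$ on an interval $[k\delta,(k+1)\delta]$ with $k\delta\le t$. The
exponential martingale inequality and a union bound give
$\PP(\Omega\ge v)\le K(1+t)e^{-v^2/K}$. For $0\le s\le\delta$,
\[
 X_{k\delta+s}=\mathcal E(s)X_{k\delta}+O(\Omega).
\]
Here $\mathcal E(s)=I-sA$ if $\eta>0$. If $\eta=0$, then
$\mathcal E(s)=e^{-sA}$ and the error bound follows by integration by parts. In
both cases $\|\mathcal E(s)\|\le1$ and $\|\mathcal E(\delta)\|<1$. Summing a
geometric series gives $\sup_{t'\le t}|X_{t'}|\le K\Omega$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $X_0=0$ and $dX_s=(-\nabla Q(X_s)+b_s)\,ds+\beta_s\,d\vn_s$ up to a
stopping time, after which $X$ is constant. If $|b_s|\le1$ and
$\|\beta_s\|\le\|B\|+1$, then for all $a,s>0$,
\[
 \PP\Big(\sup_{v\le s}(1+|X_v|^2)^{1/2}\ge1+Ks+a\Big)\le e^{-a^2/(Ks)}.
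\]
\end{lemma}
\begin{proof}
The function $(1+|y|^2)^{1/2}$ has bounded first and second derivatives, and
$y\cdot\nabla Q=mQ\ge0$. By It\^o's formula, $(1+|X_v|^2)^{1/2}$ is at most
$1+Kv$ plus a continuous martingale that starts at $0$ and has quadratic
variation at most $Kv/2$. The exponential martingale inequality gives the
claim.
\end{proof}

\begin{lemma}\label{lem:pde}
Let $b$ and $\varphi$ be smooth and compactly supported, with
$\|b\|_{C^1},\|\varphi\|_{C^2}\le\Lambda$ and $\Lambda\ge1$. Let
$\psi(s,y)=\E\varphi(X_s)$, where $dX=b(X)\,ds+B_2\,d\vn$ and $X_0=y$. Then
\[
 \partial_s\psi=\tfrac12\Tr(B_2B_2^\top\nabla^2\psi)+b\cdot\nabla\psi,\qquad
 \sup_{s\ge0}\|\psi(s,\cdot)\|_{C^2}\le K\Lambda^3,
\]
where $K$ depends only on $B_2$.
\end{lemma}
\begin{proof}
The equation is the backward Kolmogorov equation. By smooth dependence on the
initial point, $\psi$ has bounded derivatives on every bounded time interval.
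Fix such an interval $[0,s_0]$, and let $N_i$ be the supremum of
$|\nabla^i\psi|$ over it. Clearly $N_0\le\Lambda$. Let $\mathcal H_s$ be the
heat semigroup with the positive definite covariance $B_2B_2^\top$. It
satisfies $\|\nabla\mathcal H_s\phi\|_\infty\le Ks^{-1/2}\|\phi\|_\infty$. For
every $\mu>0$, Duhamel's formula reads
\[
 \psi(s)=e^{-\mu s}\mathcal H_s\varphi+\int_0^se^{-\mu(s-v)}
 \mathcal H_{s-v}\big(b\cdot\nabla\psi(v)+\mu\psi(v)\big)\,dv .
\]
Differentiating once and twice, we obtain for some constant $K_1$
\[
 N_1\le\Lambda+K_1\mu^{-1/2}(\Lambda N_1+\mu\Lambda),\qquad
 N_2\le\Lambda+K_1\mu^{-1/2}\big(\Lambda N_2+(\Lambda+\mu)N_1\big).
\]
The choice $\mu=(2K_1\Lambda)^2$ gives $N_1\le K\Lambda^2$ and
$N_2\le K\Lambda^3$, independently of $s_0$.
\end{proof}

The last lemma is a form of the normal form of \citet{schulz}. We include a
proof for completeness.

\begin{lemma}\label{lem:convex}
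Assume (C) and $\bigcap_k\mathcal S_k=\{0\}$. Put $x^j=\Pi_jx$ and
$\omega(x)=\sum_j|x^j|^{m_j}$. There is $\gamma>0$ such that on $|x|\le1$,
\[
 c\,\omega\le F\le K\omega,\qquad|\Pi_j\nabla F|\le K\omega^{1-1/m_j},\qquad
 \Big|F-\sum_j\frac{x^j\cdot\nabla F}{m_j}\Big|\le K\omega^{1+\gamma}.
\]
\end{lemma}
\begin{proof}
The restriction of $F$ to $E_j$ vanishes to order $m_j$ at $0$. By convexity,
$F(x)\le\nu^{-1}\sum_jF(\nu x^j)\le K\omega(x)$. Give the coordinates in $E_j$
weight $1/m_j$, and put $\delta_ax=\sum_ja^{1/m_j}x^j$ for $a>0$, so that
$\omega(\delta_ax)=a\,\omega(x)$. Expand $F$ to degree $2m_\nu$. The remainder
and its gradient are $O(\omega^2)$. Since $F(\delta_ax)=O(a)$, the Taylor
polynomial has no terms of weight less than $1$. Let $P$ be its part of weight
$1$. The other terms have weight at least $1+\gamma$ for some
$\gamma\in(0,1]$.

The polynomial $P(x)=\lim_{a\to0}F(\delta_ax)/a$ is convex and nonnegative. Its
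zero set is convex and contains $0$. A polynomial vanishing on a segment
vanishes on the whole line, so this zero set is a linear subspace. It is
invariant under $\delta_a$, and is therefore the sum of its intersections with
the eigenspaces $E_j$. For nonzero $v\in E_j$ we have
$P(v)=\lim_{a\to0}F(av)/a^{m_j}>0$, because $v\notin\mathcal S_{m_j+1}$. Thus
$P$ vanishes only at $0$, and $P\ge c\,\omega$ by homogeneity.

This gives $F\ge c\,\omega$ near $0$, and then on the unit ball by convexity
and compactness. A monomial of weight $\beta$ is $O(\omega^\beta)$, and
differentiation in a direction of $E_j$ lowers the weight by $1/m_j$. This
proves the second bound. The third follows in the same way from Euler's
identity $\sum_jx^j\cdot\nabla P/m_j=P$.
\end{proof}

\end{document}
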